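\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\calX{\mathcal{X}}
\def\calF{\mathcal{F}}
\def\calC{\mathcal{C}}
\def\calE{\mathcal{E}}
\def\LP{\mathrm{LP}}
\def\OPT{\mathrm{OPT}}
\def\free{\mathrm{free}}
\def\su{\mathsf{u}}
\def\sv{\mathsf{v}}
\def\sw{\mathsf{w}}
\def\sh{\mathsf{h}}
\newcommand{\iv}[1]{\llbracket #1\rrbracket}
\def\myparagraph#1{\smallskip\noindent{\bf #1~~}}

\title{\Large\bf The complexity of cluster pursuit for MAP-MRF optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster pursuit tightens the LP relaxation of a MAP-MRF problem by searching for a few useful clusters of nodes. We show that in the worst case no search rule is substantially faster than enumeration. Lev-Ran, Arkhipov and Kolmogorov find triplets by Singleton Arc Consistency (SAC), which takes time $O(N^2)$ on instances of size $N$. We prove that this exponent is optimal among \emph{all} rules, assuming the Strong Exponential Time Hypothesis. Even when $N^\varepsilon$ triplets of the kind found by SAC close the integrality gap, no algorithm running in time $N^{2-\varepsilon}$ can find small clusters that improve the bound at all. If SAC fixes $t$ nodes at a time, the optimal exponent is $t+1$. We also prove, under the Exponential Time Hypothesis, that competing with the smallest tight relaxation, of size $S$, takes time $S^{(\log S)^{1-o(1)}}$. This holds already for grids and for binary variables, and it nearly matches the upper bound $S^{O(\log S)}$.
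\end{abstract}

\section{Introduction}
We study lower bounds for the pairwise energy minimization problem
\begin{equation}\label{eq:f}
\OPT=\min_{x\in\calX} f[\theta](x),\qquad
f[\theta](x)=\sum_{v\in V}\theta_v(x_v)+\sum_{\{u,v\}\in E}\theta_{uv}(x_u,x_v),
\end{equation}
also called MAP inference in Markov random fields, or the Weighted CSP. Here $G=(V,E)$ is a graph and $\calX=\prod_v\calX_v$ is a product of label sets. Each node has at least two and at most a constant number of labels, and we put $N=|V|+|E|$.

\myparagraph{LP relaxations and tightening}
The standard LP relaxation of~\eqref{eq:f} becomes tighter when joint marginals are introduced for sets of nodes, called \emph{clusters}. Adding all clusters of a given size is too expensive. \emph{Cluster pursuit}~\cite{SMG08} relies on the experience that a few well-chosen clusters often suffice, and tries to find them. Selection rules have been based on fixed dictionaries~\cite{SMG08,KP08,BNK11}, on unsatisfiable subproblems~\cite{Wer10} and on frustrated cycles~\cite{SCL12}. Recently, Lev-Ran, Arkhipov and Kolmogorov~\cite{LAK26} proposed a rule based on Singleton Arc Consistency (SAC). It makes progress whenever the frustrated cycle rule does. However, a frustrated cycle can be found in linear time, while SAC takes quadratic time, and their implementation limits its depth to save work.

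This raises two questions. Can some other rule make progress wherever SAC does, at a cost closer to that of frustrated cycles? More generally, if a small tight relaxation exists, can a comparable one be found efficiently? Our main contribution is to answer both questions in the negative, under standard hypotheses on the complexity of SAT. Informally:
\begin{enumerate}
\item[(1)] Quadratic time is needed to improve the bound by any amount, even if a few SAC triplets close the gap. For the variant of SAC that fixes $t$ nodes at a time, the exponent is exactly $t+1$.
\item[(2)] If the smallest tight relaxation has size $S$, then time $S^{O(\log S)}$ suffices to match its bound, and time $S^{(\log S)^{1-o(1)}}$ is needed to improve the initial bound at all.
\end{enumerate}
Nothing is assumed about how the clusters are chosen. The rule may use primal or dual solutions, work in many rounds, and add clusters much larger than those of the hidden relaxation.

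Both results are stated in Section~\ref{sec:theory}. They follow from an unconditional theorem in Section~\ref{sec:instances}. We turn a CNF formula into an instance of~\eqref{eq:f} so that a satisfying assignment gives a small tight relaxation. Conversely, every relaxation of moderate size that improves the bound has a cluster from which a satisfying, or nearly satisfying, assignment can be read off.

\myparagraph{Other related work}
Sontag, Choe and Li~\cite{SCL12} proved that it is NP-hard to find the cycle that maximizes their greedy score. J\"arvisalo and Korhonen~\cite{JK14} gave a conditional quadratic lower bound for detecting failed literals, the SAT analogue of SAC. Berkholz~\cite{Ber13} proved time lower bounds for deciding $k$-consistency. These results concern the cost of evaluating a given rule. They do not exclude that a different rule quickly finds other clusters that are just as good.

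Our second question is an instance of \emph{automatability} in proof complexity. Short resolution proofs are hard to find~\cite{AR08,MPW19,AM20}, and de Rezende~\cite{dR21} proved a nearly optimal quasi-polynomial bound for tree-like resolution, which is the closest analogue of~(2). These theorems do not apply to cluster relaxations. Such relaxations are fragments of the Sherali--Adams system, which can carry out counting arguments that resolution cannot. Indeed, an extension to Sherali--Adams was announced in~\cite{dRG21} and later withdrawn. Hardness of finding short Sherali--Adams proofs would not by itself give our results either. A short proof may have long terms, whereas our hidden relaxations must consist of very small clusters, and in~(1) we need the exact exponent.

We use several ideas from this literature. Our formula is modelled on the encodings of hitting set in~\cite{AR08,MPW19}. Making many copies of a gadget and activating a random one is the relativization technique used in~\cite{ALN16,AM20}. Splitting a SAT instance into lists is from~\cite{Wil05}, and extraction of assignments from resolution proofs was studied in~\cite{AAR25}. The main new ingredient is the construction of fractional solutions in Lemma~\ref{lem:local}.

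\section{Background}\label{sec:background}
\subsection{LP relaxation}
Let $\calC$ be a family of clusters $\alpha\subseteq V$, and write $\calX_\alpha=\prod_{v\in\alpha}\calX_v$. The set of \emph{factors} $\calF$ consists of the nodes, the edges and all non-empty subsets of clusters. A feasible solution $\mu$ has a probability distribution $\mu_\alpha$ on $\calX_\alpha$ for each $\alpha\in\calF$, such that $\mu_\beta$ is the marginal of $\mu_\alpha$ whenever $\beta\subset\alpha$. We set
\[
\LP(\calC)=\min_\mu\ \sum_{v\in V}\langle\theta_v,\mu_v\rangle+\sum_{e\in E}\langle\theta_e,\mu_e\rangle .
\]
Thus $\LP(\varnothing)$ is the standard bound, and $\LP(\varnothing)\le\LP(\calC)\le\OPT$. The family $\calC$ is \emph{tight} if $\LP(\calC)=\OPT$. Its \emph{size} is $N+\sum_{\alpha\in\calC}|\calX_\alpha|$; the dimensions of the LP are polynomial in this number.

This LP imposes all marginalization constraints among the clusters. Dropping some of them~\cite{Wer10} or coarsening the labels~\cite{SGJ08} cannot increase the bound.

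\subsection{Cluster pursuit via Singleton Arc Consistency}
In the constraint satisfaction problem $CSP_0(\theta)$, each node and edge allows exactly the labelings that minimize its cost. The arc consistency algorithm (AC) repeatedly deletes a label that has no allowed partner across some edge. It runs in time $O(N)$, and it \emph{fails} if some node loses all its labels.

\begin{definition}
A set $R$ of at most $t$ nodes is a \emph{failing $t$-probe} if AC fails on $CSP_0(\theta)$ after $R$ is fixed to some labeling. A \emph{$t$-SAC cluster} is a set $R\cup e$, where $R$ is a failing $t$-probe and $e\in E$.
\end{definition}

A $t$-SAC cluster has at most $t+2$ nodes. The rule of~\cite{LAK26}, with zero tolerance, adds $1$-SAC clusters whose edges $e$ come from a minimal failing run of AC.

\subsection{Complexity assumptions}
Below, $\nu$ is the number of variables of a CNF formula, and logarithms are in base 2. In the problem $\mathrm{Gap}(\delta,\Delta)$ we are given a 3-CNF in which every variable occurs in at least one and at most $\Delta$ clauses. We must distinguish satisfiable formulas from those in which every assignment falsifies at least a $\delta$ fraction of the clauses. We use the following standard forms or consequences of three hypotheses.
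\begin{itemize}
\item \textbf{SETH}~\cite{IP01,IPZ01}. For every $\varepsilon>0$ there is $C$ such that satisfiability of CNFs with at most $C\nu$ clauses cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.
\item \textbf{ETH}~\cite{IPZ01}, combined with the PCP theorem of~\cite{Din07}. There are $\delta>0$, $\Delta$ and $\kappa_0$ such that $\mathrm{Gap}(\delta,\Delta)$ cannot be solved in time $2^{o(\nu/\log^{\kappa_0}\nu)}$.
\item \textbf{Gap-ETH}~\cite{Din16,MR17}. The previous statement holds with $\kappa_0=0$.
\end{itemize}
Our reductions are deterministic. The results therefore extend to randomized algorithms under the randomized hypotheses.

\section{Cluster pursuit theory}\label{sec:theory}
We now state the two main results. Their proofs are in the appendix. The first says that enumerating probes cannot be sped up by a polynomial factor.

\begin{theorem}\label{th:sac}
Assume SETH. For every integer $t\ge1$ and every $\varepsilon>0$ there is $\gamma>0$ such that the following task cannot be solved in time $O(N^{t+1-\varepsilon})$.
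\begin{itemize}
\item[] \emph{Input:} an instance of maximum degree $3$, with at most $3$ labels per node, such that $\LP(\varnothing)=0$, $\OPT=1$, and some family of at most $N^\varepsilon$ $t$-SAC clusters is tight.
\item[] \emph{Output:} any family $\calC$ of clusters, with at most $N^\gamma+t+2$ nodes each, such that $\LP(\calC)>0$.
\end{itemize}
\end{theorem}

The algorithm only has to list the nodes of each cluster. It does not pay for storing cluster tables or for solving the LP. Some limit on the clusters is necessary, since the single cluster $V$ is always tight. Long cycles and other subproblems of bounded treewidth are covered, because they can be replaced by the bags of a tree decomposition.

The second result compares an algorithm with the best possible choice of clusters. The \emph{cost} of a run is the larger of its running time and the size of the family it outputs.

\begin{theorem}\label{th:quasi}
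Consider algorithms that receive an instance with $\OPT=1$ and output a family $\calC$ with $\LP(\calC)>0$. Let $S$ be the smallest size of a tight family for the instance.
\begin{itemize}
\item[\rm(a)] Under ETH, there is $\kappa$ such that no algorithm has cost $O\big(S^{\log S/(\log\log S)^\kappa}\big)$.
\item[\rm(b)] Under Gap-ETH, no algorithm has cost $S^{o(\log S/\log\log S)}$.
\end{itemize}
Both statements hold on each of the following classes of instances:
{\rm(i)} maximum degree $3$, at most $3$ labels and $\LP(\varnothing)=0$;
{\rm(ii)} rectangular grids with $4$ labels and $\LP(\varnothing)=0$;
{\rm(iii)} binary variables.
\end{theorem}

In both theorems the entries of $\theta$ are integers of magnitude $N^{O(1)}$.

\section{Hard instances}\label{sec:instances}
We start from a covering problem. There are $k\ge2$ disjoint non-empty lists $A_1,\dots,A_k$, containing $n$ \emph{items} in total. Each item $j$ has a proper subset $U_j$ of a universe $U$ with $|U|=M$. A \emph{selection} is a set $T$ with at most one item from each list, and
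\[
\free(T)=U\setminus\textstyle\bigcup_{j\in T}U_j .
\]
A \emph{cover} is a selection of $k$ items with $\free(T)=\varnothing$.

\myparagraph{The formula}
Fix integers $d,s,P\ge2$. The elements of $Q=[d]\times[s]$ are called \emph{slots}, and $q=ds$. A \emph{cell} is a tuple $i=(i_1,\dots,i_k)\in Q^k$, and a \emph{copy} of cell $i$ is a pair $(i,p)$ with $p\in[P]$. We use Boolean variables $\sw$, $\su_{j,a}$ and $\sv_{i,p,y}$, where $j$ is an item, $a$ is a slot, $(i,p)$ is a copy and $y\in U$. The clauses are
\begin{align}
&\neg\sw\vee\neg\su_{j,a} && j\in A_1,\ a\in Q,\tag{C0}\\
&\sw\vee\textstyle\bigvee_{a\in Q}\su_{j,a} && \text{every item } j,\tag{C1}\\
&\neg\su_{j,i_c}\vee\sv_{i,p,y} && c<k,\ j\in A_c,\ y\in U_j,\ \text{every copy }(i,p),\tag{C2}\\
&\neg\su_{j,i_k}\vee\textstyle\bigvee_{p\in[P]}\bigvee_{y\notin U_j}\neg\sv_{i,p,y} && j\in A_k,\ \text{every cell } i.\tag{C3}
\end{align}
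If $\sw=0$, they say that every item occupies a slot and that the items meeting in a cell do not form a cover. The literals are ordered as written; in (C3) they are grouped by increasing $p$.

We split each clause $\ell_1\vee\dots\vee\ell_r$ into $r$ \emph{links}
\[
\sh_{m-1}\vee\ell_m\vee\neg\sh_m,\qquad m=1,\dots,r.
\]
Here $\sh_1,\dots,\sh_{r-1}$ are new \emph{chain variables} of this clause, and the false literals given by the constants $\sh_0=0$ and $\sh_r=1$ are omitted. If $\ell_\tau$ is true, then setting $\sh_m=\iv{m\ge\tau}$ satisfies all the links, where $\iv{\cdot}$ is the indicator. We then say that the chain \emph{points at} $\ell_\tau$.

\myparagraph{The MAP-MRF instance}
For each variable that occurs in a link, create a balanced binary tree of nodes with labels $\{0,1\}$, with one leaf per occurrence. We identify the variable with the root of its tree. Tree edges forbid unequal labels. For each link, create a node whose labels are its two or three literals, and join it to the corresponding leaves. The edge for a literal $\ell$ forbids choosing the label $\ell$ when the leaf makes $\ell$ false. Forbidden pairs cost
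\[
\Lambda=4N(PM+1)(q+2)^k,
\]
label $1$ of the root $\sw$ costs $1$, and all other costs are zero. The graph has maximum degree $3$, and
\[
\max\{n,q^k,P\}\le N=O(nq^kPM).
\]
We always have $\OPT\le1$, because setting $\sw=1$ and all $\su_{j,a}=0$ satisfies every clause.

\begin{theorem}\label{th:tight}
If there is a cover, then $\OPT=1$ and some family of $O(kq^kPM\log N)$ $(k-1)$-SAC clusters is tight.
\end{theorem}

\myparagraph{Useful clusters reveal a cover}
Each clause mentions exactly one item. The variables $\su_{j,a}$, and the chain variables of the clauses that mention $j$, \emph{belong to item $j$}. A tree node \emph{uses} its variable, and a link node uses the variables of its link. For a cluster $\alpha$, let $J(\alpha)$ be the set of items to which the variables used by its nodes belong.

\begin{definition}
Let $\rho\ge1$. A set $J$ of items is \emph{$\rho$-stable} if every selection $T\subseteq J$ satisfies $\free(T)\ne\varnothing$ and $|\free(T\setminus\{j\})|\le\rho\,|\free(T)|$ for all $j\in T$.
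\end{definition}

Subsets of a stable set are stable. For $\rho=M$, stability just means that no selection in $J$ covers~$U$.

\begin{theorem}\label{th:extract}
Let $K\ge1$ be an integer with $s>4kK^2\rho^K+1$, and suppose that every single item forms a $\rho$-stable set. Let $\calC$ have fewer than $(P/d)^K$ clusters, each with at most $d/4$ nodes. If $J(\alpha)$ is $\rho$-stable for every $\alpha\in\calC$, then $\LP(\calC)=0$.
\end{theorem}

The fractional solution behind this theorem comes from the next lemma. Think of $z_j$ as the slot of item $j$, and of $y_i$ as an element that is left uncovered in cell $i$.

\begin{lemma}\label{lem:local}
Let $s>4kK^2\rho^K+1$. To every $\rho$-stable set $J$ of at most $d$ items and every set $I$ of at most $K$ cells one can assign a distribution $D_{J,I}$ on pairs $(z,y)\in Q^J\times U^I$ so that:
\begin{itemize}
\item[\rm(a)] if $J'\subseteq J$ and $I'\subseteq I$, then $D_{J',I'}$ is the marginal of $D_{J,I}$;
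\item[\rm(b)] on the support of $D_{J,I}$, if $j\in J\cap A_c$, $i\in I$ and $z_j=i_c$, then $y_i\notin U_j$.
\end{itemize}
\end{lemma}

A first attempt is to put the items of $J$ in random slots and let each cell pick a random uncovered element. This satisfies (b) but not (a), because the mere presence of an item biases the cells. We cancel this bias exactly by also placing the item in other slots, with small weights of alternating sign. Stability keeps the resulting probabilities non-negative.

\section{Matching algorithms}\label{sec:algorithms}
Plain enumeration attains the exponent of Theorem~\ref{th:sac} and nearly attains that of Theorem~\ref{th:quasi}.

\myparagraph{Enumerating probes}
For every set $R$ of at most $t$ nodes and every labeling of $R$, run AC. If it fails, output $R\cup e$ for all $e\in E$. This lists all $t$-SAC clusters in time $O(N^{t+1})$, so it returns a tight family on every input of Theorem~\ref{th:sac}. For $t=1$ it is the search of~\cite{LAK26}, without the depth limit and without the pruning of triplets.

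\myparagraph{Enumerating clusters}
Suppose we are given a target $B$ that is reached by some family of unknown size $S$. For $b=1,2,\dots$, solve the LP with all clusters such that $|\calX_\alpha|\le2^b$, and stop when the bound reaches $B$. These clusters have at most $b$ nodes, so there are at most $N^b$ of them. The process stops by $b=\lceil\log S\rceil$. As $N\le S$, it takes time $S^{O(\log S)}$, times a polynomial in the bit length of the input.

\myparagraph{Discussion of results}
Three labels are necessary in Theorem~\ref{th:sac} once an optimal reparameterization $\theta$ is available, as it is for our instances. This follows the treatment of binary models in~\cite{SCL12}. With two labels and a positive gap, $CSP_0(\theta)$ is an unsatisfiable 2-SAT instance. One can then find in linear time a node $r$ for which AC fails with either label~\cite{APT79}, and the triplets $\{r\}\cup e$, $e\in E$, improve the bound~\cite{LAK26}. So the cost of making progress jumps from linear to quadratic between two and three labels.

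Our bounds are worst-case statements, and the gap in our instances is small compared with the penalty $\Lambda$. They do not cover semidefinite relaxations, branch-and-bound or super-reparameterizations~\cite{DWG23}. In Theorem~\ref{th:quasi}, a power of $\log\log S$ remains between the upper and lower exponents.

\appendix
\section{Proofs from Section~\ref{sec:instances}}

\begin{proof}[Proof of Theorem~\ref{th:tight}]
Let $\{j_1,\dots,j_k\}$ be a cover, with $j_c\in A_c$. For $a=(a_1,\dots,a_{k-1})\in Q^{k-1}$ put
\[
R_a=\{\su_{j_1,a_1},\dots,\su_{j_{k-1},a_{k-1}}\}.
\]
Call the following clauses \emph{relevant for $a$}:
\begin{itemize}
\item clause (C0) for $(j_1,a_1)$, and clauses (C1) for $j_1,\dots,j_k$;
\item for each $b\in Q$, clause (C3) for the item $j_k$ and the cell $i=(a,b)$;
\item for each literal $\neg\sv_{i,p,y}$ of these clauses (C3), one clause $\neg\su_{j_c,a_c}\vee\sv_{i,p,y}$ of type (C2).
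\end{itemize}
The last clause exists because $y\notin U_{j_k}$, so that $y\in U_{j_c}$ for some $c<k$.

In $CSP_0(\theta)$ we have $\sw=0$, and forbidden pairs are not allowed. AC performs unit propagation on the links, and hence on the clauses. If $R_a$ is fixed to ones, the relevant clauses (C2) and (C3) force $\su_{j_k,b}=0$ for all $b$, which falsifies (C1) for $j_k$. So $R_a$ is a failing $(k-1)$-probe.

For every $a$, add the clusters $R_a\cup e$, where $e$ ranges over the edges of the paths that lead from the link nodes of relevant clauses to the roots of their variables. The relevant clauses have total length $O(kq+qPM)$, and each path has $O(\log N)$ edges. This gives the stated number of clusters.

Let $\mu$ be feasible for this family. Let $\eta$ be the sum, over all edges, of the probability of a forbidden pair. The objective equals $\mu(\sw)+\Lambda\eta$, and we must show that it is at least $1$.

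Let $Z$ be an event determined by the labels of $R_a$. Write $\mu(Z,\ell)$ for the probability that $Z$ holds and the literal $\ell$ is true at its root. Consider a link of a relevant clause, with node $g$, and a literal $\ell$ of this link. Moving along the path from $g$ to the root, one cluster $R_a\cup e$ at a time, gives $\mu(Z,\,x_g=\ell)\le\mu(Z,\ell)+\eta$. Summing over the labels of $g$, we get
\begin{equation}\label{eq:link}
\mu(Z)\le\sum_{\ell\text{ in the link}}\mu(Z,\ell)+4\eta .
\end{equation}
Now sum~\eqref{eq:link} over the $r\le N$ links of a relevant clause $\ell_1\vee\dots\vee\ell_r$. Since $\mu(Z,\sh_m)+\mu(Z,\neg\sh_m)=\mu(Z)$, the chain variables contribute $(r-1)\mu(Z)$. With $\eta'=4N\eta$ this gives
\begin{equation}\label{eq:clause}
\mu(Z)\le\sum_{m=1}^r\mu(Z,\ell_m)+\eta' .
\end{equation}

For $1\le c<k$, let $Z_c$ be the event $\su_{j_1,a_1}=\dots=\su_{j_c,a_c}=1$, and let $\zeta_c=\max_a\mu(Z_c)$. Also let $\zeta_k=\max_{a,b}\mu(Z_{k-1},\su_{j_k,b})$. We apply~\eqref{eq:clause} to each type of clause.
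\begin{itemize}
\item Clauses (C2) give $\mu(Z_{k-1},\neg\sv_{i,p,y})\le\eta'$ for every such literal of a relevant clause (C3).
\item Clauses (C3) then give $\zeta_k\le(PM+1)\eta'$.
\item Clause (C0) gives $\mu(Z_c,\sw)\le\eta'$ for $1\le c<k$.
\item Clause (C1) for $j_{c+1}$ then gives $\zeta_c\le2\eta'+q\zeta_{c+1}$.
\end{itemize}
By downward induction, $\zeta_c\le(q+2)^{k-c}(PM+1)\eta'$. Finally, apply~\eqref{eq:clause} to clause (C1) for $j_1$, with $Z$ the sure event:
\[
1\le\mu(\sw)+q\zeta_1+\eta'\le\mu(\sw)+(q+2)^k(PM+1)\eta'=\mu(\sw)+\Lambda\eta .
\]
Together with $\OPT\le1$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $z_j=(g_j,b_j)\in[d]\times[s]$. We set $D_{J,I}(z,y)=0$ unless the numbers $g_j$, $j\in J$, are distinct. Assume that they are.

Introduce Boolean indeterminates $\xi_{j,\beta}$ for $j\in J$ and $\beta\in[s]$, meaning that item $j$ is present in slot $(g_j,\beta)$. For a cell $i$, let
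\[
T_i(\xi)=\bigcup_{c=1}^k\big\{j\in J\cap A_c:\ i_c=(g_j,\beta)\text{ for some $\beta$ with }\xi_{j,\beta}=1\big\}.
\]
This is a selection, because the $g_j$ are distinct. By stability we may define
\[
F(\xi)=\prod_{i\in I}\frac{\iv{y_i\in\free(T_i(\xi))}}{|\free(T_i(\xi))|}.
\]
The function $F$ depends on $g$ and $y$, but not on $b$. Each factor involves at most $k$ indeterminates, and at most one for each item. So $F$ involves at most $kK$ indeterminates, and at most $K$ for each item. We identify $F$ with its multilinear polynomial.

For $0\le m\le s-1$ put $\omega(m)=(-1)^m\big/\binom{s-1}{m}$. Define a linear functional $\calE_b$ by its values on multilinear monomials:
\[
\calE_b\Big[\prod_{j\in J}\prod_{\beta\in B_j}\xi_{j,\beta}\Big]=\prod_{j\in J}\omega\big(|B_j\setminus\{b_j\}|\big),\qquad B_j\subseteq[s].
\]
Finally, set
\begin{equation}\label{eq:D}
D_{J,I}(z,y)=\frac{\calE_b[F]}{s^{|J|}\,d(d-1)\cdots(d-|J|+1)} .
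\end{equation}

\myparagraph{Marginals}
Summing over $y_i$ turns the factor of cell $i$ in $F$ into $1$. By linearity, this gives $D_{J,I\setminus\{i\}}$.

Next, sum over $z_j$. Consider a monomial of $F$ with $|B_j|=m$, so that $m\le K\le s-1$. If $m\ge1$, then
\[
\sum_{b_j\in[s]}\omega\big(|B_j\setminus\{b_j\}|\big)=m\,\omega(m-1)+(s-m)\,\omega(m)=0,
\]
because $\binom{s-1}{m}=\frac{s-m}{m}\binom{s-1}{m-1}$. If $m=0$, the sum is $s$. Hence summing over $b_j$ has the effect of setting all $\xi_{j,\beta}$ to $0$ and multiplying by $s$. After this substitution, $F$ is the function associated with $J\setminus\{j\}$, and it no longer depends on $g_j$. There are $d-|J|+1$ admissible values of $g_j$, so the result is $D_{J\setminus\{j\},I}$.

This proves the identities in (a). Since $D_{\varnothing,\varnothing}=1$, it also shows that each $D_{J,I}$ has total mass~$1$.

\myparagraph{Support}
Let $H$ be obtained from $F$ by substituting $\xi_{j,b_j}=1$ for all $j\in J$. By the definition of $\calE_b$ we have $\calE_b[F]=\calE_b[H]$. If $j\in A_c$ and $z_j=i_c$, then $j\in T_i(\xi)$ for every $\xi$ after this substitution. If in addition $y_i\in U_j$, then $H$ is identically zero. This proves (b).

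\myparagraph{Non-negativity}
Changing one indeterminate from $0$ to $1$ adds one item to some of the selections $T_i$. By stability, each factor of $F$ is then at most $\rho$ times its old value. Let $B$ be a set of indeterminates of $H$, and let $1_B$ be its indicator vector. It follows that
\[
0\le H(1_B)\le\rho^{K|B|}H(0).
\]
The coefficient of the monomial $\xi^B$ in $H$ is $H_B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}H(1_{B'})$. Therefore
\[
|H_B|\le(1+\rho^K)^{|B|}H(0)\le(2\rho^K)^{|B|}H(0).
\]
For $1\le m\le K$ we have $\binom{s-1}{m}\ge\big(\frac{s-1}{m}\big)^m\ge\big(\frac{s-1}{K}\big)^m$. Since $B$ contains no $\xi_{j,b_j}$, this gives $|\calE_b[\xi^B]|\le\big(\frac K{s-1}\big)^{|B|}$. The assumption on $s$ implies $\frac{2K\rho^K}{s-1}\le\frac1{2kK}$. As $H$ involves at most $kK$ indeterminates, we conclude that
\[
\calE_b[H]\ \ge\ H(0)\Big(1-\sum_{B\ne\varnothing}(2kK)^{-|B|}\Big)
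\ \ge\ H(0)\Big(2-\big(1+\tfrac1{2kK}\big)^{kK}\Big)\ \ge\ H(0)\big(2-\exp(\tfrac12)\big)\ \ge\ 0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:extract}]
We say that $\sv_{i,p,y}$ \emph{belongs to the copy} $(i,p)$. A chain variable $\sh_m$, $m\ge2$, of a clause (C3) belongs to the same copy as the literal $\ell_m$. No other variable belongs to a copy. The nodes of a cluster use at most $d$ variables, and these belong to at most $d$ items and at most $d$ copies.

For each cell $i$, choose $\pi(i)\in[P]$ uniformly and independently, and call the copy $(i,\pi(i))$ \emph{active}. For a factor $\alpha$, let $I(\alpha)$ be the set of cells $i$ such that some variable used in $\alpha$ belongs to $(i,\pi(i))$. Any $K$ distinct copies are all active with probability at most $P^{-K}$. Thus $\Pr[|I(\alpha)|\ge K]\le(d/P)^K$ for each cluster. By the union bound, we can fix $\pi$ so that $|I(\alpha)|\le K$ for all $\alpha\in\calC$.

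The variables used by a node or an edge of $G$ all come from one clause and its chain. They involve at most one item and at most one cell. Consequently $D_{J(\alpha),I(\alpha)}$ is defined for every factor $\alpha\in\calF$.

We now express the variables as functions of $(z,y)$:
\[
\sw=0,\qquad \su_{j,a}=\iv{z_j=a},\qquad
\sv_{i,p,y'}=\begin{cases}\iv{y'\ne y_i}&\text{if }p=\pi(i),\\ 1&\text{otherwise.}\end{cases}
\]
The chain of a clause that mentions item $j$ is set as follows.
\begin{itemize}
\item In (C0) it points at $\neg\sw$, and in (C1) at $\su_{j,z_j}$.
\item In (C2) it points at the first literal if $z_j\ne i_c$, and at the second otherwise.
\item In (C3) it points at the first literal if $z_j\ne i_k$. Suppose that $z_j=i_k$. We set $\sh_1=0$, and we set the chain variables of an inactive copy $(i,p)$ to $\iv{p>\pi(i)}$. Those of the active copy are set so that the chain points at $\neg\sv_{i,\pi(i),y_i}$. If $y_i\in U_j$ there is no such literal, and we set them to $0$.
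\end{itemize}
The rule for (C3) is consistent because its literals are grouped by $p$. A tree node takes the value of its variable. A link node takes its first true literal, or its first literal if none is true.

A variable depends on $z_j$ only if it belongs to item $j$, and on $y_i$ only if it belongs to the active copy of $i$. So the labeling of a factor $\alpha$ is a function of $(z_{J(\alpha)},y_{I(\alpha)})$. Let $\mu_\alpha$ be its distribution under $D_{J(\alpha),I(\alpha)}$. By Lemma~\ref{lem:local}(a), $\mu$ is feasible.

It remains to compute the cost. Take a clause with item $j$ and cell $i$; for (C0) and (C1) take any cell. By Lemma~\ref{lem:local}(a), the marginals of the edges that use its variables can be computed from $D_{\{j\},\{i\}}$. On the support of this distribution the chain points at a true literal. This is clear for (C0) and (C1), and whenever the chain points at the first literal. In the remaining cases Lemma~\ref{lem:local}(b) gives $y_i\notin U_j$. For (C2), this makes $\sv_{i,p,y'}=1$ for all $y'\in U_j$. For (C3), it shows that the true literal $\neg\sv_{i,\pi(i),y_i}$ occurs in the clause.

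Hence no forbidden pair has positive probability. As $\sw=0$, the cost of $\mu$ is $0$. All costs are non-negative, so $\LP(\calC)=0$.
\end{proof}

\section{Proofs from Section~\ref{sec:theory}}
Let $\varphi$ be a CNF with $\nu$ variables and $M$ clauses, where $\nu$ is sufficiently large. Split its variables into $k$ blocks of nearly equal size. Let $A_c$ be the set of assignments to block $c$, let $U$ be the set of clauses of $\varphi$, and let $U_j$ be the set of clauses satisfied by $j$. A cover exists if and only if $\varphi$ is satisfiable. Moreover, every selection $T$ extends to an assignment that falsifies at most $|\free(T)|$ clauses.

\begin{proof}[Proof of Theorem~\ref{th:sac}]
We may assume $\varepsilon\le1$. Put $k=t+1$ and $\gamma=\varepsilon/(20k^2)$, and suppose that an algorithm solves the task in time $O(N^{k-\varepsilon})$. Fix any constant $C$, and let $M\le C\nu$. Then $n=\Theta(2^{\nu/k})$ and $M=O(\log n)$. If $U_j=U$ for some item, then $\varphi$ is satisfiable. Otherwise, build the instance of Section~\ref{sec:instances} with
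\[
\rho=M,\qquad K=\lceil k/\gamma\rceil,\qquad s=4kK^2M^K+2,\qquad d=4\big(\lceil n^{2\gamma}\rceil+k+1\big),\qquad P=d^2 .
\]
We have $s=n^{o(1)}$, so $q^kPM=n^{(2k+4)\gamma+o(1)}$. Since $2k+4<5k$, it follows that
\[
n\le N\le n^{1+5k\gamma}\le n^2 .
\]

Suppose that $\varphi$ is satisfiable. By Theorem~\ref{th:tight}, $\OPT=1$ and some family of at most $n^{5k\gamma}\le N^\varepsilon$ $t$-SAC clusters is tight. Single items are $M$-stable, so Theorem~\ref{th:extract} gives $\LP(\varnothing)=0$. The instance is therefore a valid input. The algorithm returns a family $\calC$ with $\LP(\calC)>0$ within
\[
O(N^{k-\varepsilon})=O(n^{k-\varepsilon+5k^2\gamma})=O(n^{k-3\varepsilon/4})
\]
steps. This family has fewer than $n^{2k}\le(P/d)^K$ clusters, each with at most $N^\gamma+k+1\le d/4$ nodes. By Theorem~\ref{th:extract}, some $J(\alpha)$ is not $M$-stable. That is, it contains a selection $T$ with $\free(T)=\varnothing$.

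To decide an arbitrary $\varphi$, run the algorithm for the stated number of steps. For each output cluster $\alpha$ with at most $d/4$ nodes, test all selections in $J(\alpha)$. Accept if and only if one of them has $\free(T)=\varnothing$. A satisfiable formula is accepted by the argument above, and an unsatisfiable one has no such selection.

A cluster gives at most $(d+1)^k=O(n^{2k\gamma})$ selections, and each test takes time $n^{o(1)}$. Including the construction of the instance, the total time is $O(n^{k-\varepsilon/2})=O(2^{(1-\varepsilon/(2k))\nu})$. The exponent does not depend on $C$, which contradicts SETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:quasi}]
We begin with class (i). Let $\varphi$ be an instance of $\mathrm{Gap}(\delta,\Delta)$, where we may assume $\delta\le1/2$. Then $\nu/3\le M\le\Delta\nu$. Put
\[
L=\big\lceil\sqrt{\nu\log\nu}\,\big\rceil,\qquad k=K=\lceil\nu/L\rceil,\qquad \rho=1+\frac{3\Delta L}{\delta\nu}.
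\]
Each block has at most $L$ variables, so $n\le k2^L$ and $|U_j|\le\Delta L$.

Call a selection $T$ \emph{good} if $|\free(T)|<\delta M$. A no-instance has no good selection. If a set $J$ contains no good selection, then it is $\rho$-stable, because
\[
\frac{|\free(T\setminus\{j\})|}{|\free(T)|}\le1+\frac{\Delta L}{\delta M}\le\rho .
\]
Any three items leave at least $M-3\Delta L\ge\delta M$ elements uncovered. So each $U_j$ is a proper subset of $U$, and every set of at most three items is $\rho$-stable.

Since $kL\le2\nu$, we have $\rho^K\le\exp(6\Delta/\delta)$. Hence some $s=O(k^3)$ satisfies the condition of Theorem~\ref{th:extract}. Take also $d=4\nu$ and $P=d\,2^L$. Then $q=\nu^{O(1)}$ and $k\log\nu=O(L)$, so
\[
q^k=2^{O(L)},\qquad 2^L\le N\le2^{O(L)},\qquad (P/d)^K\ge2^\nu .
\]
Theorem~\ref{th:extract} gives $\LP(\varnothing)=0$. We also obtain two facts.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then $\OPT=1$ and $S=2^{\Theta(L)}$. Indeed, $S\ge N$, and Theorem~\ref{th:tight} gives a tight family of $2^{O(L)}$ clusters with at most $k+1$ nodes each.
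\item If $\calC$ has size less than $2^\nu$ and $\LP(\calC)>0$, then $J(\alpha)$ contains a good selection for some $\alpha\in\calC$. Indeed, $\calC$ has fewer than $2^\nu$ clusters, each with fewer than $\nu=d/4$ nodes, so Theorem~\ref{th:extract} applies.
\end{enumerate}

Note that $L^2=\Theta(\nu\log\nu)$ and $\log L=\Theta(\log\nu)$. For satisfiable $\varphi$, the first fact shows that an algorithm contradicting (b) has cost $2^{o(\nu)}$. Likewise, an algorithm contradicting (a) with $\kappa=\kappa_0+2$ has cost $2^{O(\nu/\log^{\kappa_0+1}\nu)}$.

Run the algorithm for this many steps, and reject unless it outputs a family of size less than $2^\nu$. For each cluster $\alpha$, test the at most $(d+1)^k=2^{O(L)}$ selections in $J(\alpha)$, and accept if and only if one is good. By the second fact, this solves $\mathrm{Gap}(\delta,\Delta)$. The time is $2^{o(\nu)}$ in case (b) and $2^{o(\nu/\log^{\kappa_0}\nu)}$ in case (a), contradicting the respective hypothesis.

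For the other two classes we keep the links and the parameters and change only the encoding. The penalty $\Lambda$ is given by the same expression, with the new value of $N$. In both cases $2^L\le N\le2^{O(L)}$, and it suffices to check the two facts.

\myparagraph{Grids}
Use one column per variable and one row per link. The label of a node is a pair of bits, a \emph{value} and a \emph{flag}. Vertical edges forbid unequal values. A node is a \emph{witness} if the variable of its column occurs in the link of its row and its value makes that literal true. A horizontal edge forbids flag $0$ on the left and flag $1$ on the right, unless the right node is a witness. In the first column, flag $1$ is forbidden except at a witness. In the last column, flag $0$ is forbidden. Forbidden labels and pairs cost $\Lambda$. The top node of a column serves as its root, and value $1$ at the root of $\sw$ costs $1$.

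An assignment to the variables defines a labeling in which a flag is $1$ exactly when there is a witness at that node or to its left. Its only possible violations are in the last column, in the rows of falsified links. In particular, $\OPT\le1$.

For the first fact, add $R_a\cup e$ for all $a$ and all edges $e$, and let $\eta$ also count forbidden labels. Following the flags along a row loses at most $\eta$. Following each of at most three columns to its root loses at most $\eta$. So~\eqref{eq:link} holds, and the rest of the proof of Theorem~\ref{th:tight} is unchanged.

For the second fact, a node uses at most four variables: that of its column and those of its link. So a cluster with $d/4$ nodes still uses at most $d$ variables. An edge involves at most three items and three cells. Any three items are stable and $K\ge3$, so the distributions in the proof of Theorem~\ref{th:extract} are defined for all factors. That proof shows that every link is satisfied with probability $1$, so the labeling above has cost $0$. This also gives $\LP(\varnothing)=0$.

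\myparagraph{Binary variables}
Use one node per variable. The objective is $\sw$ plus $\Lambda$ times the sum, over all links, of the quadratic polynomials
\[
\psi=(\sh_m-\sh_{m-1})(1-\ell_m)+\sh_{m-1}(1-\sh_m).
\]
The value of $\psi$ is $0$ if $\sh_{m-1}=\sh_m$. It is $1-\ell_m$ if $(\sh_{m-1},\sh_m)=(0,1)$, and $\ell_m$ if $(\sh_{m-1},\sh_m)=(1,0)$. Thus $\psi\ge0$, with $\psi=1$ if the link is falsified and $\psi=0$ if the chain points at a true literal. In particular, $\OPT\le1$.

For the first fact, add the union of $R_a$ with the variables of a link, for all $a$ and all links. Let $\eta$ be the sum of the expectations of the polynomials $\psi$. The objective is $\mu(\sw)+\Lambda\eta$, and each link is falsified with probability at most $\eta$. So~\eqref{eq:link} holds and the family is tight.

For the second fact, every edge lies within a link, so the solution $\mu$ in the proof of Theorem~\ref{th:extract} is defined. All terms of a polynomial $\psi$ can be evaluated under a single distribution $D_{\{j\},\{i\}}$, on whose support $\psi=0$. So $\mu$ has cost $0$, and $\LP(\calC)\le0$ whenever no $J(\alpha)$ contains a good selection.
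\end{proof}

\end{document}
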